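\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newcommand{\col}{\mathrm{col}}

\title{\huge A Short Proof of Semi-global Nash Equilibrium Seeking for a Class of Nonlinear Uncertain Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Li and Tang: gradient play, internal models and linear feedback steer lower-triangular nonlinear uncertain agents semi-globally to a Nash equilibrium (NE). The setting is a strongly monotone game with Lipschitz gradients, a connected undirected graph, a neutrally stable exosystem, polynomial steady states, and zero dynamics satisfying a Lyapunov condition. We divide each backstepping error by the product of the preceding gains. The initial data then have a bound independent of the gains, and the gradient play enters only the last error equation. A single sublevel set of the zero-dynamics Lyapunov function plus a quadratic form replaces the nested barrier functions of the original proof. The argument also gives exponential convergence, and it uses the zero-dynamics condition only at the NE.
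\end{abstract}

\section{INTRODUCTION}

In distributed NE seeking, players who exchange data only with their neighbors look for a strategy profile from which none of them wishes to deviate. For strongly monotone games, gradient play combined with a consensus protocol finds this profile \cite{gadjov}.

The task is harder when each strategy is the output of a dynamical system. Multi-integrator agents were treated in \cite{romano,bianchi}. The designs in \cite{tangwang,tangyi} compute the target with a signal generator and let each agent track it. Li and Tang \cite{litang} combined such a generator with internal models \cite{nikiforov,huangchen}, and proved that linear feedback solves the problem semi-globally for a class of lower-triangular nonlinear agents with uncertainties and disturbances. Internal models have since been used for data-driven NE seeking as well \cite{wang}.

The proof in \cite{litang} is the only one we know of for that theorem. It uses the semi-global backstepping of Teel and Praly \cite{teelpraly}, as developed for cooperative output regulation in \cite{suhuang,su}. For relative degree $r$, it builds $2r$ nested Lyapunov functions out of barriers $cV/(c+1-V)$. Each needs a new level, inclusions between sublevel sets, and two-sided bounds on the slope of the barrier. For integrator chains in normal form there is a simpler classical argument, which scales the states by powers of one gain so that the initial set stays bounded \cite{bacciotti}, \cite[Sec.~9.3]{isidori1}. It does not directly cover the present agents, which have an uncertain nonlinearity of unrestricted growth and an internal model at every stage.

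We adapt that scaling to independent gains and prove Theorems 1 and 2 of \cite{litang}, with the same control law. Three observations shorten the proof. First, after scaling, one Lyapunov level can be fixed before any gain is chosen, so no barrier is needed. Second, if errors are measured from the NE instead of the moving reference, the generator becomes the last link of a chain of first-order lags, and its derivative never has to be bounded as a perturbation. Third, each internal model can be written in one line, so the augmented system need not be expanded. What remains is an induction by completion of squares, of the kind familiar from global robust backstepping \cite[Ch.~11]{isidori2}, \cite{messineo}. Under Assumptions \ref{ass:game}--\ref{ass:zero} below, which follow from those of \cite{litang}, it yields exponential convergence. We invoke no lemma of \cite{litang} and no semi-global stabilization result.

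Section \ref{sec:form} states the problem, and Section \ref{sec:frame} describes the controller and the augmented system. Section \ref{sec:main} proves the theorems. Section \ref{sec:ex} works out an example, and Section \ref{sec:con} concludes.

\section{PRELIMINARY AND FORMULATION}
\label{sec:form}

We keep the setting and most of the notation of \cite{litang}.

\subsection{Mathematical Preliminary}

We write $\|\cdot\|$ for the Euclidean norm, $\col\{\cdot\}$ for a stacked vector, $1_N$ for the vector of ones, and $\bar{\mathbb Q}^n_R=[-R,R]^n$. A map $F$ is $\underline l$-strongly monotone if $\langle x-y,F(x)-F(y)\rangle\ge\underline l\|x-y\|^2$ for all $x,y$, where $\underline l>0$.

The network is an undirected graph $\mathcal G$ on $\mathcal I=\{1,\dots,N\}$, $N\ge2$, with nonnegative weights and Laplacian $\mathcal L$. If $\mathcal G$ is connected, the second smallest eigenvalue $\lambda_2$ of $\mathcal L$ is positive.

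By the mean value theorem, a $C^1$ function $g(y,\mu)$ is Lipschitz on compact sets. In particular, if $g(0,\mu)\equiv0$, then on each compact set there is a constant $C$ with
\begin{equation}
\label{eq:mvt}
\|g(y,\mu)\|\le C\|y\|.
\end{equation}

\subsection{Problem Statement}

Agent $i\in\mathcal I$ obeys
\begin{equation}
\label{eq:agent}
\begin{aligned}
\dot z_i&=f_{0i}(z_i,x_{1i},\mu)\\
\dot x_{si}&=f_{si}(z_i,x_{1i},\dots,x_{si},\mu)+x_{(s+1)i},\quad 1\le s\le r
\end{aligned}
\end{equation}
with $z_i\in\mathbb R^{n_{z_i}}$, $x_{si}\in\mathbb R$, input $u_i=x_{(r+1)i}$, output $y_i=x_{1i}$, and sufficiently smooth $f_{si}$. Here $\mu=\col\{v,w\}$. The unknown constant $w$ lies in a compact set $\mathbb W$, and the disturbance $v$ satisfies
\begin{equation}
\label{eq:exo}
\dot v=Sv,\qquad v(0)\in\mathbb V_0
\end{equation}
with $\mathbb V_0$ compact. Both sets are nonempty.

Agent $i$ has a cost $J_i(y_i,y_{-i})$, where $y_{-i}$ lists the other outputs. A profile $p^*$ is an NE if $p_i^*$ minimizes $J_i(\cdot,p^*_{-i})$ for every $i$. A dynamic controller is called distributed if agent $i$ uses only $\nabla_iJ_i=\partial J_i/\partial y_i$ and the $x$-states and controller states of itself and its neighbors. Let $x_c\in\mathbb R^{n_c}$ collect the states of all agents and controllers.

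\begin{problem}
\label{prb:ne}
Given $R>0$, $\mathbb V_0$ and $\mathbb W$, find a distributed controller with the following property. Whenever $x_c(0)\in\bar{\mathbb Q}^{n_c}_R$ and $\mu(0)\in\mathbb V_0\times\mathbb W$, the closed-loop solution exists and is bounded on $[0,\infty)$, and $\col\{y_1,\dots,y_N\}$ converges to an NE.
\end{problem}

\section{GENERAL FRAMEWORK}
\label{sec:frame}

The controller of \cite{litang} consists of a generator that computes the NE, internal models that reproduce the steady state, and a stabilizing feedback. This section recalls the first two parts and establishes what we need about them.

\subsection{Reference Signal Generator}

Agent $i$ stores an estimate $\mathbf p_i\in\mathbb R^N$ of the NE, whose $i$th entry $p_i$ is its reference. Put $p=\col\{p_1,\dots,p_N\}$ and $\mathbf p=\col\{\mathbf p_1,\dots,\mathbf p_N\}$, and let $\mathcal R$ be the selection matrix with $\mathcal R\mathbf p=p$. Define $F(p)=\col\{\nabla_iJ_i(p)\}_{i\in\mathcal I}$ and $\mathbf F(\mathbf p)=\col\{\nabla_iJ_i(\mathbf p_i)\}_{i\in\mathcal I}$.

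\begin{assumption}
\label{ass:game}
Each $J_i$ is $C^1$ and is convex in $y_i$. The maps $F$ and $\mathbf F$ are $\overline l$-Lipschitz, and $F$ is $\underline l$-strongly monotone.
\end{assumption}

\begin{assumption}
\label{ass:graph}
$\mathcal G$ is connected.
\end{assumption}

The map $p\mapsto p-(\underline l/\overline l^{\,2})F(p)$ is a contraction, so $F$ has a unique zero $p^*$. By convexity, $p^*$ is the unique NE. Set $\mathbf p^*=1_N\otimes p^*$ and $\tilde{\mathbf p}=\mathbf p-\mathbf p^*$. The generator is the distributed gradient play
\begin{equation}
\label{eq:gen}
\dot{\mathbf p}=-\gamma_1\big[\mathcal R^\top\mathbf F(\mathbf p)+\gamma_2(\mathcal L\otimes I_N)\mathbf p\big]
\end{equation}
with $\gamma_1>0$. As in \cite{litang}, we fix throughout any
\begin{equation}
\label{eq:gamma2}
\gamma_2\ge(\overline l^{\,2}/\underline l+\overline l)/\lambda_2 .
\end{equation}
The next estimate follows Gadjov and Pavel \cite{gadjov}. We keep track of a factor $\rho<1$ in order to allow equality in \eqref{eq:gamma2}.

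\begin{lemma}
\label{lem:gen}
Under Assumptions \ref{ass:game} and \ref{ass:graph} and \eqref{eq:gamma2}, there is $\beta>0$, independent of $\gamma_1$, such that $\frac{d}{dt}\|\tilde{\mathbf p}\|^2\le-\beta\gamma_1\|\tilde{\mathbf p}\|^2$.
\end{lemma}

\emph{Proof:}
Write $\tilde{\mathbf p}=1_N\otimes q+\mathbf d$, where the $N$ blocks of $\mathbf d$ sum to zero. By the Cauchy--Schwarz inequality, each entry of a zero-sum vector in $\mathbb R^N$ has modulus at most $\rho=\sqrt{1-1/N}$ times the norm of the vector. Applying this to the $i$th entries of the blocks, for each $i$, gives $\|\mathcal R\mathbf d\|\le\rho\|\mathbf d\|$.

We have $\frac{d}{dt}\|\tilde{\mathbf p}\|^2=-2\gamma_1Q$, where
\[
Q=\langle q+\mathcal R\mathbf d,\mathbf F(\mathbf p)\rangle+\gamma_2\mathbf d^\top(\mathcal L\otimes I_N)\mathbf d .
\]
Assumption \ref{ass:game} gives $\|\mathbf F(\mathbf p)-F(p^*+q)\|\le\overline l\|\mathbf d\|$, $\|F(p^*+q)\|\le\overline l\|q\|$ and $\langle q,F(p^*+q)\rangle\ge\underline l\|q\|^2$. Hence
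\begin{align*}
Q&\ge\underline l\|q\|^2-(1+\rho)\overline l\|q\|\|\mathbf d\|+(\gamma_2\lambda_2-\overline l)\|\mathbf d\|^2\\
&\ge\tfrac{1-\rho}{2}\big(\underline l\|q\|^2+(\overline l^{\,2}/\underline l)\|\mathbf d\|^2\big)
\end{align*}
by \eqref{eq:gamma2} and Young's inequality. Since $\overline l\ge\underline l$ and $\|\tilde{\mathbf p}\|^2=N\|q\|^2+\|\mathbf d\|^2$, we may take $\beta=(1-\rho)\underline l/N$.
\hfill$\blacksquare$

\subsection{Internal Model}

Let $D\phi=(\partial\phi/\partial v)Sv$ denote the derivative along \eqref{eq:exo}.

\begin{assumption}
\label{ass:exo}
$S$ is diagonalizable over $\mathbb C$, and its spectrum lies on the imaginary axis.
\end{assumption}

\begin{assumption}
\label{ass:reg}
For each $i$, some sufficiently smooth $\mathbf z_i(y,\mu)$ satisfies $D\mathbf z_i=f_{0i}(\mathbf z_i,y,\mu)$ for all $y\in\mathbb R$ and all $\mu$.
\end{assumption}

By Assumption \ref{ass:exo}, all solutions of \eqref{eq:exo} stay in a compact set $\mathbb V$. The steady state at the NE is $\mathbf z_i^\star=\mathbf z_i(p_i^*,\mu)$, $\mathbf x^\star_{1i}=p_i^*$, and
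\begin{equation}
\label{eq:steady}
\mathbf x^\star_{(s+1)i}=D\mathbf x^\star_{si}-f_{si}(\mathbf z_i^\star,\mathbf x^\star_{1i},\dots,\mathbf x^\star_{si},\mu)
\end{equation}
for $1\le s\le r$. These are the functions of \cite{litang}, except that the symbol $\mathbf x^\star_{1i}$ stands there for $p_i$.

\begin{assumption}
\label{ass:poly}
Each function in \eqref{eq:steady} is a polynomial in $v$, whose coefficients may depend on $p_i^*$ and $w$.
\end{assumption}

In coordinates that diagonalize $S$, every monomial is an eigenvector of $D$ with imaginary eigenvalue. So there is a real monic polynomial $\pi_{si}$ with simple imaginary roots, independent of $w$, such that $\pi_{si}(D)\mathbf x^\star_{(s+1)i}=0$. Fix any such polynomial. Let $n_s^i$ be its degree, $\Phi_{si}$ its companion matrix with ones on the superdiagonal, and $\Gamma_{si}=[1,0,\dots,0]$. Choose any controllable single-input pair $(M_{si},N_{si})$ of order $n_s^i$ with $M_{si}$ Hurwitz.

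For a controllable single-input pair and an observable single-output pair of equal order with disjoint spectra, the equation $T_{si}\Phi_{si}-M_{si}T_{si}=N_{si}\Gamma_{si}$ has a unique solution, and this solution is nonsingular \cite{desouza}. Put $\Psi_{si}=\Gamma_{si}T_{si}^{-1}$ and $\theta_{si}=T_{si}\,\col\{D^j\mathbf x^\star_{(s+1)i}\}_{0\le j<n_s^i}$, a continuous function of $\mu$.

From now on, dropping the index $i$ means stacking over the agents. For example, $x_s=\col\{x_{s1},\dots,x_{sN}\}$, and $M_s$, $N_s$, $\Psi_s$ are block diagonal. By construction,
\begin{equation}
\label{eq:theta}
D\theta_s=M_s\theta_s+N_s\mathbf x^\star_{s+1},\qquad \mathbf x^\star_{s+1}=\Psi_s\theta_s .
\end{equation}
The internal models are
\begin{equation}
\label{eq:im}
\dot\eta_s=M_s\eta_s+N_sx_{s+1},\qquad 1\le s\le r .
\end{equation}

\subsection{Augmented System}

The augmented system of \cite{litang} is \eqref{eq:agent}, \eqref{eq:gen} and \eqref{eq:im}, written in the variables
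\begin{equation}
\label{eq:trans}
\begin{aligned}
\bar z&=z-\mathbf z^\star, & \bar x_{s+1}&=x_{s+1}-\Psi_s\eta_s,\\
\bar x_1&=x_1-p, & \tilde\eta_s&=\eta_s-\theta_s-N_s\bar x_s,
\end{aligned}
\end{equation}
for $1\le s\le r$. Its input is $\bar u=\bar x_{r+1}$, and its state is $\bar x_c=\col\{\mathbf p,\bar z,\bar x_1,\dots,\bar x_r,\tilde\eta_1,\dots,\tilde\eta_r\}\in\mathbb R^{\bar n_c}$. Let $\bar x_c^*=\col\{\mathbf p^*,0\}$.

The same system is much shorter in the variables $e_s=x_s-\mathbf x_s^\star$ and $\chi_s=\eta_s-\theta_s-N_se_s$. Subtracting $N_s$ times a plant error is the usual way to remove the input from an internal model \cite{huangchen}. We apply it with $e_s$ in place of $\bar x_s$. By \eqref{eq:theta} and \eqref{eq:trans},
\begin{equation}
\label{eq:link}
\begin{aligned}
e_1&=\bar x_1+p-p^*,\qquad \chi_s=\tilde\eta_s+N_s(\bar x_s-e_s),\\
e_{s+1}&=\bar x_{s+1}+\Psi_s(\chi_s+N_se_s).
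\end{aligned}
\end{equation}
This affine change of variables is triangular and invertible, and it involves neither $\mu$ nor any gain. Subtracting the steady-state equations from \eqref{eq:agent} and \eqref{eq:im} shows that the augmented system consists of \eqref{eq:gen} and
\begin{equation}
\label{eq:aug}
\begin{aligned}
\dot{\bar z}&=\Delta_0(\bar z,e_1,\mu)\\
\dot e_s&=\Delta_s(\bar z,e_1,\dots,e_s,\mu)+e_{s+1}\\
\dot\chi_s&=M_s\chi_s+M_sN_se_s-N_s\Delta_s,\qquad 1\le s\le r .
\end{aligned}
\end{equation}
Here $\Delta_s$, $0\le s\le r$, is the value of $f_s$ at $z=\mathbf z^\star+\bar z$, $x_j=\mathbf x_j^\star+e_j$, minus its value at $z=\mathbf z^\star$, $x_j=\mathbf x_j^\star$. It is $C^1$ and vanishes when its state arguments do.

In the augmented system we allow $\mu(t)$ to be any continuous signal in $\mathbb V\times\mathbb W$. This covers both constant $\mu$ and the signals produced by \eqref{eq:exo}.

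\begin{problem}
\label{prb:stab}
Given $\bar R>0$ and $\mathbb V\times\mathbb W$, find $\gamma_1$ and smooth feedbacks $\bar u_i=\varphi_i(\bar x_{1i},\dots,\bar x_{ri})$ such that, for every such $\mu(\cdot)$, the point $\bar x_c^*$ is asymptotically stable and attracts all solutions starting in $\bar{\mathbb Q}^{\bar n_c}_{\bar R}$.
\end{problem}

\begin{lemma}
\label{lem:conv}
Under Assumptions \ref{ass:game}--\ref{ass:poly}, for each $R>0$ there is $\bar R>0$ with the following property. Any solution of Problem \ref{prb:stab} for $\bar R$, combined with \eqref{eq:gen}, \eqref{eq:im} and $u=\bar u+\Psi_r\eta_r$, solves Problem \ref{prb:ne}.
\end{lemma}

\emph{Proof:}
The map \eqref{eq:trans} is continuous in $(x_c,\mu)$ and does not depend on $\gamma_1$ or $\varphi_i$. So it sends $\bar{\mathbb Q}^{n_c}_R\times\mathbb V_0\times\mathbb W$ into a fixed cube $\bar{\mathbb Q}^{\bar n_c}_{\bar R}$. A solution of Problem \ref{prb:stab} then gives $\bar x_c(t)\to\bar x_c^*$. Since $\mu(t)$ is bounded, inverting \eqref{eq:trans} shows that $x_c(t)$ is bounded. Finally, $y=\bar x_1+p\to p^*$.
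\hfill$\blacksquare$

\section{MAIN RESULTS}
\label{sec:main}

The last hypothesis is a minimum-phase condition, imposed for the given nonempty compact set $\mathbb V\times\mathbb W$.

\begin{assumption}
\label{ass:zero}
For each $i$ there are $\alpha_i>0$ and a $C^2$, positive definite, proper function $V_i(\bar z_i)$ such that
\[
\frac{\partial V_i}{\partial\bar z_i}\big[f_{0i}(\mathbf z_i^\star+\bar z_i,p_i^*,\mu)-f_{0i}(\mathbf z_i^\star,p_i^*,\mu)\big]\le-\alpha_i\|\bar z_i\|^2
\]
for all $\bar z_i$ and all $\mu\in\mathbb V\times\mathbb W$.
\end{assumption}

In \cite{litang}, this inequality is required with every real $p_i$ as the second argument of $f_{0i}$. The following statement therefore contains \cite[Theorem 1]{litang}, with $k_{si}=k_s$ for all agents.

\begin{theorem}
\label{thm:stab}
Suppose that Assumptions \ref{ass:game}--\ref{ass:zero} and \eqref{eq:gamma2} hold. For every $\bar R>0$ there are $k_1,\dots,k_r\ge1$ and $\gamma_1^*>0$ such that, for each $\gamma_1\ge\gamma_1^*$, the feedback
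\begin{equation}
\label{eq:law}
\bar u=-\sum\nolimits_{s=1}^r(k_sk_{s+1}\cdots k_r)\,\bar x_s
\end{equation}
solves Problem \ref{prb:stab}. Moreover, there are $K,\lambda>0$ such that
\begin{equation}
\label{eq:exp}
\|\bar x_c(t)-\bar x_c^*\|\le Ke^{-\lambda t}\|\bar x_c(0)-\bar x_c^*\|
\end{equation}
for all $t\ge0$, all $\bar x_c(0)\in\bar{\mathbb Q}^{\bar n_c}_{\bar R}$ and all continuous $\mu(\cdot)$ in $\mathbb V\times\mathbb W$.
\end{theorem}

The proof rests on one change of coordinates. Put $\kappa_0=1$, $\kappa_s=k_1\cdots k_s$, and
\begin{equation}
\label{eq:xi}
\xi_s=p-p^*+\sum_{j=1}^s\frac{\bar x_j}{\kappa_{j-1}},\qquad 1\le s\le r+1 .
\end{equation}
Then $\xi_1=e_1$ and $\bar x_{s+1}=\kappa_s(\xi_{s+1}-\xi_s)$. The feedback \eqref{eq:law} says exactly that
\begin{equation}
\label{eq:end}
\xi_{r+1}=p-p^* .
\end{equation}
Let $X_0=\bar z$, $X_s=\col\{X_{s-1},\xi_s,\chi_s\}$ and $Y=\col\{\tilde{\mathbf p},X_r\}$. For fixed positive gains, $Y$ is an invertible linear function of $\bar x_c-\bar x_c^*$.

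\begin{lemma}
\label{lem:chain}
In these coordinates, \eqref{eq:aug} becomes $\dot{\bar z}=\Delta_0(\bar z,\xi_1,\mu)$ and, for $1\le s\le r$,
\begin{equation}
\label{eq:chain}
\begin{aligned}
\dot\chi_s&=M_s\chi_s+g_s(X_{s-1},\xi_s,\mu)\\
\dot\xi_s&=k_s(\xi_{s+1}-\xi_s)+h_s(X_s,\mu).
\end{aligned}
\end{equation}
The functions $g_s$ and $h_s$ are $C^1$, vanish when their state arguments do, and involve no gain other than $k_1,\dots,k_{s-1}$.
\end{lemma}

\emph{Proof:}
By \eqref{eq:link},
\begin{equation}
\label{eq:rec}
e_{s+1}=\kappa_s(\xi_{s+1}-\xi_s)+\Psi_s(\chi_s+N_se_s).
\end{equation}
Starting from $e_1=\xi_1$, this gives $e_s=\kappa_{s-1}\xi_s+C_sX_{s-1}$, where the constant matrix $C_s$ involves only $k_1,\dots,k_{s-1}$. Hence $g_s=M_sN_se_s-N_s\Delta_s$ has the stated properties. Differentiating the formula for $e_s$ and using \eqref{eq:aug} and \eqref{eq:rec} gives the equation for $\xi_s$, with
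\[
h_s=\big[\Delta_s+\Psi_s(\chi_s+N_se_s)-C_s\dot X_{s-1}\big]/\kappa_{s-1}.
\]
By induction on $s$, $\dot X_{s-1}$ is a $C^1$ function of $(X_{s-1},\xi_s,\mu)$ that vanishes with $(X_{s-1},\xi_s)$ and involves only $k_1,\dots,k_{s-1}$. So $h_s$ has the stated properties too.
\hfill$\blacksquare$

\emph{Proof of Theorem \ref{thm:stab}:}
We fix a level, then choose $k_1,\dots,k_r$, and choose $\gamma_1$ last. All estimates are uniform in $\mu\in\mathbb V\times\mathbb W$.

\emph{Step 1:} Fix the level.

Let $P_s>0$ solve $P_sM_s+M_s^\top P_s=-3I$. With weights $\epsilon_s\in(0,1]$ to be chosen, define $W_0=\sum_iV_i(\bar z_i)$ and
\[
W_s=W_{s-1}+\|\xi_s\|^2+\epsilon_s\chi_s^\top P_s\chi_s,\qquad W=W_r+\|\tilde{\mathbf p}\|^2 .
\]
If all $k_j\ge1$, then \eqref{eq:xi} gives $\|\xi_s\|\le\|p-p^*\|+\sum_{j=1}^r\|\bar x_j\|$ for $s\le r$. By \eqref{eq:link}, each $\chi_s$ is an affine function of $\bar x_c$ that involves no gain. Hence we can fix one $c>0$ such that
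\begin{equation}
\label{eq:level}
W<c\quad\text{whenever }\bar x_c\in\bar{\mathbb Q}^{\bar n_c}_{\bar R},
\end{equation}
for all choices of $k_s\ge1$ and $\epsilon_s\in(0,1]$.

\emph{Step 2:} Choose $\epsilon_1,k_1,\dots,\epsilon_r,k_r$, in this order.

We show by induction on $s=0,\dots,r$ that they can be chosen so that
\begin{equation}
\label{eq:claim}
\dot W_s\le-\epsilon_s\|X_s\|^2+k_s\|\xi_{s+1}\|^2
\end{equation}
on the compact set
\[
\mathbb D_s=\{(X_s,\xi_{s+1}):W_s+\|\xi_{s+1}\|^2\le c\}.
\]
Here $\epsilon_0$ and $k_0$ are auxiliary constants. By Lemma \ref{lem:chain}, this statement is unaffected by later weights and gains. Note also that $(X_s,\xi_{s+1})\in\mathbb D_s$ implies $(X_{s-1},\xi_s)\in\mathbb D_{s-1}$.

For $s=0$, let $\alpha=\min_i\alpha_i$. On $\mathbb D_0$, the gradient of $W_0$ is bounded by a multiple of $\|\bar z\|$, by \eqref{eq:mvt}. The difference $\Delta_0(\bar z,\xi_1,\mu)-\Delta_0(\bar z,0,\mu)$ is bounded there by a multiple of $\|\xi_1\|$. So Assumption \ref{ass:zero} gives
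\[
\dot W_0\le-\alpha\|\bar z\|^2+2b_0\|\bar z\|\|\xi_1\|
\]
for some $b_0>0$. Thus \eqref{eq:claim} holds with $\epsilon_0=\min\{1,\alpha/2\}$ and $k_0=b_0^2/\epsilon_0$.

Let $s\ge1$. The earlier choices fix $g_s$, $h_s$ and $\mathbb D_{s-1}$. By \eqref{eq:mvt}, there is $a_s>0$ with $\|P_sg_s\|^2\le a_s(\|X_{s-1}\|^2+\|\xi_s\|^2)$ on $\mathbb D_{s-1}$. Set $\epsilon_s=\epsilon_{s-1}/(a_s+2)$. On $\mathbb D_s$ we then have
\begin{equation}
\label{eq:chi}
\begin{aligned}
&\epsilon_s\tfrac{d}{dt}(\chi_s^\top P_s\chi_s)\le\epsilon_s\big(-2\|\chi_s\|^2+\|P_sg_s\|^2\big)\\
&\qquad\le-2\epsilon_s\|X_s\|^2+\epsilon_{s-1}\big(\|X_{s-1}\|^2+\|\xi_s\|^2\big).
\end{aligned}
\end{equation}
The compact set $\{X_s:W_s\le c\}$ is now fixed. By \eqref{eq:mvt}, $\|h_s\|\le b_s\|X_s\|$ on it, with $b_s$ independent of $k_s$. Young's inequality, applied to both terms of $\dot\xi_s$, gives
\begin{equation}
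\label{eq:xiest}
\begin{aligned}
\tfrac{d}{dt}\|\xi_s\|^2\le{}&k_s\big(\|\xi_{s+1}\|^2-\|\xi_s\|^2\big)\\
&+\epsilon_s\|X_s\|^2+(b_s^2/\epsilon_s)\|\xi_s\|^2 .
\end{aligned}
\end{equation}
Add \eqref{eq:chi} and \eqref{eq:xiest} to \eqref{eq:claim} for $s-1$. The terms in $\|X_{s-1}\|^2$ cancel, leaving
\begin{align*}
\dot W_s\le{}&-\epsilon_s\|X_s\|^2+k_s\|\xi_{s+1}\|^2\\
&-(k_s-k_{s-1}-\epsilon_{s-1}-b_s^2/\epsilon_s)\|\xi_s\|^2 .
\end{align*}
Any $k_s\ge k_{s-1}+1+b_s^2/\epsilon_s$ completes the induction.

\emph{Step 3:} Choose $\gamma_1$ and conclude.

By \eqref{eq:end}, $\|\xi_{r+1}\|\le\|\tilde{\mathbf p}\|$, so $W\le c$ implies $(X_r,\xi_{r+1})\in\mathbb D_r$. Let $\gamma_1\ge\gamma_1^*=(k_r+1)/\beta$. Lemma \ref{lem:gen} and \eqref{eq:claim} for $s=r$ give
\begin{equation}
\label{eq:final}
\dot W\le-\epsilon_r\|Y\|^2\quad\text{on }\{Y:W\le c\}.
\end{equation}
The closed loop is locally Lipschitz, and $W$ is positive definite and proper in $Y$. Hence a solution starting in $\{W<c\}$ stays there and exists for all $t\ge0$. By Lyapunov's theorem, $Y=0$ is asymptotically stable and attracts every such solution. In view of \eqref{eq:level}, Problem \ref{prb:stab} is solved.

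It remains to prove \eqref{eq:exp}. Near $\bar z=0$, Assumption \ref{ass:zero} and \eqref{eq:mvt} give $\alpha\|\bar z\|^2\le C\|\nabla W_0(\bar z)\|\|\bar z\|$. So the Hessian of $W_0$ at its minimum $\bar z=0$ is nonsingular, hence positive definite. Therefore $m_1\|Y\|^2\le W\le m_2\|Y\|^2$ on $\{W\le c\}$ for some $m_1,m_2>0$. Now \eqref{eq:final} gives $\dot W\le-(\epsilon_r/m_2)W$, and \eqref{eq:exp} follows.
\hfill$\blacksquare$

\begin{remark}
The backstepping errors of \cite{litang} are $\kappa_{s-1}(\xi_s-p+p^*)$. Their initial values grow with the gains, and that proof takes a new level at each stage. Their equations also contain $\dot p$, whose bound grows with $\gamma_1$ and enters the choice of $\gamma_1$ itself. Here \eqref{eq:level} removes the first difficulty and \eqref{eq:end} the second.
\end{remark}

We can now recover \cite[Theorem 2]{litang}.

\begin{theorem}
\label{thm:ne}
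Suppose that Assumptions \ref{ass:game}--\ref{ass:zero} and \eqref{eq:gamma2} hold, with $\mathbb V$ containing all solutions of \eqref{eq:exo}. For every $R>0$ there are $\gamma_1,k_1,\dots,k_r>0$ such that \eqref{eq:gen}, \eqref{eq:im} and
\begin{equation}
\label{eq:ctrl}
\begin{aligned}
u_i={}&\Psi_{ri}\eta_{ri}-(k_1\cdots k_r)(x_{1i}-p_i)\\
&-\sum\nolimits_{s=2}^r(k_s\cdots k_r)\big(x_{si}-\Psi_{(s-1)i}\eta_{(s-1)i}\big)
\end{aligned}
\end{equation}
solve Problem \ref{prb:ne}. The outputs converge to $p^*$ exponentially.
\end{theorem}

\emph{Proof:}
Take $\bar R$ from Lemma \ref{lem:conv} and the gains from Theorem \ref{thm:stab}. With $\bar u$ as in \eqref{eq:law}, the input $u=\bar u+\Psi_r\eta_r$ is \eqref{eq:ctrl}. The rate follows from \eqref{eq:exp}, since $y-p^*=\bar x_1+p-p^*$.
\hfill$\blacksquare$

\begin{remark}
As in \cite{litang}, the gains come from bounds on compact sets. They depend on the radius, on $\mathbb V\times\mathbb W$ and on $p^*$, and may be conservative. Our threshold $\gamma_1^*$ grows with $k_r$, so we make no claim that the gains are smaller than those of \cite{litang}.
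\end{remark}

\section{EXAMPLE}
\label{sec:ex}

Take two agents joined by an edge of weight one, with costs $J_i=y_i(y_1+y_2-3)$, a constant disturbance $v$, and dynamics
\begin{align*}
\dot z_i&=(x_{1i}-2)(z_i+z_i^3)\\
\dot x_{1i}&=w_1z_i+v+x_{2i},\qquad \dot x_{2i}=w_2x_{2i}^3+u_i .
\end{align*}
Here $p^*=1_2$, $\underline l=1$, $\overline l=3$ and $\lambda_2=2$, so $\gamma_2=6$ is admissible. The steady state is $\mathbf z_i=0$, $\mathbf x^\star_{2i}=-v$, $\mathbf x^\star_{3i}=w_2v^3$, and Assumptions \ref{ass:game}--\ref{ass:poly} hold. Assumption \ref{ass:zero} holds with $V_i=\bar z_i^2/2$. Its counterpart in \cite{litang} fails, because $f_{0i}$ vanishes identically at $x_{1i}=2$.

Choose $\Phi_{si}=0$, $M_{si}=-1$ and $N_{si}=1$, so that $\Psi_{si}=1$. Entrywise, $e_2=k_1(\xi_2-\xi_1)+\xi_1+\chi_1$, $\Delta_1=w_1\bar z$ and $\Delta_2=w_2[(e_2-v)^3+v^3]$. The functions in Lemma \ref{lem:chain} are
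\begin{align*}
g_1&=-\xi_1-\Delta_1, & h_1&=\Delta_1+\xi_1+\chi_1,\\
g_2&=-e_2-\Delta_2, & h_2&=\Delta_1+e_2+\frac{\Delta_2+\xi_1+\chi_1+\chi_2}{k_1}.
\end{align*}
The first row involves no gain, and the second only $k_1$. By Theorem \ref{thm:ne}, for each $R$ there are gains with which
\[
u_i=\eta_{2i}-k_2(x_{2i}-\eta_{1i})-k_1k_2(x_{1i}-p_i),
\]
together with \eqref{eq:gen} and \eqref{eq:im}, drives both outputs to $1$ exponentially from every initial state in $\bar{\mathbb Q}^{n_c}_R$.

\section{CONCLUSION}
\label{sec:con}

We reproved the semi-global NE seeking theorem of Li and Tang on a single sublevel set of one Lyapunov function. Scaled errors turn the closed loop into a chain of first-order lags that ends at the generator, and one inequality passed along this chain selects every gain. Under Assumptions \ref{ass:game}--\ref{ass:zero}, which require stable zero dynamics only at the NE, the convergence is exponential.

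\end{document}
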